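\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\DPR}{\mathrm{DPR}}
\newcommand{\PRhat}{\widehat{\PR}}
\newcommand{\DPRhat}{\widehat{\DPR}}
\newcommand{\thetaPO}{\theta_{\mathrm{PO}}}
\newcommand{\Rad}{\mathfrak{C}^*(f)}
\newcommand{\hlog}{\overline{\log}\,}
\newcommand{\DOOP}{\texttt{DOOP}\xspace}
\newcommand{\SOOP}{\texttt{SOOP}\xspace}
\newcommand{\SequOOL}{\texttt{SequOOL}\xspace}
\newcommand{\StroquOOL}{\texttt{StroquOOL}\xspace}

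\title{A Short Analysis of Parameter-Free Algorithms\\ for Performative Regret Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the regret bounds of Park, Kwon, Kim, Chae, Lee, and Lee for parameter-free minimization of a non-convex performative risk. The proof rests on one combinatorial property of their tree search, valid whatever the feedback is: the cells that score at least as well as the last cell on the optimal branch are numerous, and the recommended cell is among them. This replaces the inductions on depth and the separate analyses of low and high noise. We recover the full-feedback theorem exactly and the data-driven theorem with smaller constants, including a range of small sensitivities that the original argument does not reach. We use the noise threshold of the original proof. The threshold printed with the original statement omits a factor, and we show by example that this factor is needed.
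\end{abstract}

\section{Introduction}

A decision often changes the data on which it is later judged. Borrowers adjust to a credit rule, and drivers congest the route that a forecast recommends. \citet{perdomo} model such feedback by a \emph{distribution map}, which assigns a distribution $\cD(\theta)$ to each decision $\theta\in\Theta$. For a loss function $f$, the quantity to minimize is the \emph{performative risk}
$$\PR(\theta)=\bbE_{z\sim\cD(\theta)}[f(\theta,z)].$$
Fix a minimizer $\thetaPO$ and write $\Delta(\theta)=\PR(\theta)-\PR(\thetaPO)$. An algorithm may deploy $T$ decisions and then returns a decision $\theta_T$, whose \emph{simple regret} is $\Delta(\theta_T)$.

\subsection{Existing Analyses for Performative Risk Minimization}

The performative risk need not be convex. \citet{jagadeesan} handle the non-convex case by a bandit method that must be told how sensitive the distribution map is. \citet{park} remove this requirement with two tree-search algorithms: \DOOP, for when a deployment reveals $\cD(\theta)$, and \SOOP, for when it reveals only samples. These adapt \SequOOL and \StroquOOL of \citet{bartlett}.

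The only analysis of \DOOP and \SOOP that we know is the original one, which follows \citet{bartlett}. For each algorithm, an induction shows that the cell containing $\thetaPO$ is opened at every depth satisfying certain conditions. A second argument turns the depth reached into a regret bound, and a lemma quoted from \citet{bartlett} bounds that depth from below. For \SOOP, the first two steps each have their own chain of error estimates, and the depth and sample size are chosen separately for low and high noise. This leads us to ask the following.
\begin{quote}
\emph{Can the regret bounds be read off from a single comparison at a single depth?}
\end{quote}

\subsection{Our Contributions}

We show that they can, with no change to the algorithms. In the following summaries, $L_z$ is the Lipschitz constant of the loss in $z$, $\varepsilon$ is the sensitivity, and $d$ is the near-optimality dimension.

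\begin{theorem}[Full-Feedback Case, Informal]
The simple regret of \DOOP is at most $L_z\varepsilon\,2^{-\Omega(T/\log T)}$ if $d=0$, and $\tilde O(L_z\varepsilon\,T^{-1/d})$ if $d>0$.
\end{theorem}

\begin{theorem}[Data-Driven Case, Informal]
With high probability, the simple regret of \SOOP is $\tilde O(T^{-1/2}+(L_z\varepsilon)^{d/(d+2)}T^{-1/(d+2)})$ under high noise. Under low noise it is at most $L_z\varepsilon\,2^{-\Omega(T/\log^2T)}$ if $d=0$, and $\tilde O(L_z\varepsilon\,T^{-1/d})$ if $d>0$.\footnote{The informal summary of \citet{park} has $T/\log T$ in this exponent. Their formal theorem, like ours, has a quantity of order $T/\log^2T$.}
\end{theorem}

The formal versions are Theorems~\ref{thm:full} and~\ref{thm:data}. To prove them, we take the deepest well-sampled cell containing $\thetaPO$ and call a well-sampled cell a \emph{rival} if its score is at least as good. The selection rule alone implies that there are many rivals and that the recommended cell is one of them (Lemma~\ref{lem:rivals}). One estimate on the risk of a rival therefore bounds the regret and also exhibits many near-optimal cells, which is possible only at a large depth.

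Since Lemma~\ref{lem:rivals} has no hypothesis on the noise or the risk, there are no conditions to carry from one depth to the next. Nor does the argument need the noise regimes: it gives one bound, of which they are two readings. The only outside results used are the bounded differences inequality and symmetrization.

We also address two points in the original data-driven theorem. First, when $\varepsilon$ is very small, the original proof selects a sample size larger than any that \SOOP uses. The claimed bound is nevertheless true, and our proof covers this range. Second, the threshold between the regimes is printed with $L_z\varepsilon$, whereas the original proof works with $(2\sqrt D)^\alpha L_z\varepsilon$. We use the latter. Section~\ref{sec:example} shows that the high-noise bound is false with the former.

\section{Related Work}

We describe the two lines of work involved and what we take from each.

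\subsection{Performative Prediction and Performative Risk Minimization}

\citet{perdomo} study the convergence of retraining to stable points, and \citet{miller} give conditions under which the performative risk is convex. See \citet{survey} for a recent survey. From \citet{jagadeesan} we take inequality~\eqref{eq:lip} and the use of Rademacher complexity to control performative feedback. The two algorithms, their rule for choosing representatives, the estimate in Lemma~\ref{lem:rep}, and the rates are due to \citet{park}.

\subsection{Optimistic Optimization}

The near-optimality dimension comes from \citet{bubeck}, and its partition-based form from \citet{grill}. The observation that a cell preferred to the optimal cell must be near-optimal underlies the analysis of \citet{munos}. Counting such cells is the inductive step of \citet{bartlett}, who also introduced the depths $\bar h$ and $\tilde h$ used below and remarked that their deterministic and noisy proofs overlap. Their approach has been extended to multi-fidelity optimization \citep{fiegel} and to adaptive partitions \citep{sunkara}. We do not claim the counting idea. Our change is to count once, before any estimate is made, using a set that also contains the output.

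\section{Preliminaries: Performative Feedback}

We work in the model of \citet{park}. As they do, we take for granted that the minimizers below exist and that all quantities are measurable.

\begin{assumption}[sensitivity and Lipschitz loss]
There are $\varepsilon\ge0$ and $\alpha,L_z>0$ such that the 1-Wasserstein distance between $\cD(\theta)$ and $\cD(\theta')$ is at most $\varepsilon\|\theta-\theta'\|^\alpha$ for all $\theta,\theta'$, and every $f(\theta,\cdot)$ is $L_z$-Lipschitz.
\end{assumption}

\begin{assumption}[performative feedback]
A deployment of $\theta$ reveals $\cD(\theta)$ in the full-feedback setting, and $m_0$ fresh independent samples from $\cD(\theta)$ in the data-driven setting.
\end{assumption}

The \emph{decoupled risk} is $\DPR(\theta,\theta')=\bbE_{z\sim\cD(\theta)}[f(\theta',z)]$. Integrating the Lipschitz bound against a coupling of $\cD(\theta)$ and $\cD(\theta')$, and taking the infimum over couplings, gives
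\begin{equation}\label{eq:lip}
|\PR(\theta')-\DPR(\theta,\theta')|\le L_z\varepsilon\|\theta-\theta'\|^\alpha .
\end{equation}
A \emph{batch of size $n$} at $\theta$ consists of $n$ deployments of $\theta$. We write $\DPRhat(\theta,\theta')$ for the average of $f(\theta',z)$ over its $nm_0$ samples, and we call $\PRhat(\theta)=\DPRhat(\theta,\theta)$ its \emph{score}. Under full feedback, we set $\DPRhat=\DPR$, so the score is $\PR(\theta)$.

\section{Optimistic Optimization Framework and the Rival Lemma}

The algorithms search a \emph{hierarchical partitioning}. This is a tree of nonempty \emph{cells} whose root, at depth $0$, is $\Theta$, and in which each cell is partitioned by its children.

\begin{assumption}[boundedness and uniform partition]
The loss takes values in $[0,1]$, and $\Theta\subseteq[0,1]^D$. A cell of depth $h$ has diameter at most $\sqrt D\,2^{-h}$ and at most $K=2^D$ children.
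\end{assumption}

The bound on the number of children is the one that \citet{park} use to count deployments. Throughout, $\cP_h^\star$ is the cell of depth $h$ containing $\thetaPO$, and
$$\rho=2^{-\alpha},\qquad \nu=(2\sqrt D)^\alpha L_z\varepsilon .$$

Both algorithms run Algorithm~\ref{alg}, where $H$ is the parameter $h_{\max}$ of \citet{park}. To \emph{visit} a cell is to choose a \emph{representative} decision in it and draw one batch there. The size and score of the cell are those of this batch. To \emph{open} a cell with size $n$ is to visit each of its children with a batch of size $n$. If the opened cell has representative $\theta$, then each child is represented by a minimizer of $\DPRhat(\theta,\cdot)$ over that child.

\begin{algorithm}[ht]
\caption{The search common to \DOOP and \SOOP}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} depth limit $H$, initial size $n_0$
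\STATE Visit the root at an arbitrary decision with a batch of size $n_0$, and open it with size $n_0$
\FOR{$h=1$ \textbf{to} $H$}
\FOR{each $n\in\{1,2,4,\dots\}$ with $n\le\min\{n_0,H/h\}$, in decreasing order}
\STATE \textbf{Round $(h,n)$:} among the visited, unopened cells of depth $h$ and size at least $n$, take the $\lfloor H/(hn)\rfloor$ with the lowest scores (all, if there are fewer), and open them with size $n$
\ENDFOR
\ENDFOR
\STATE For each power of two $n\le n_0$, let the \emph{candidate} $\theta^{(n)}$ be the representative of a lowest-scoring visited cell of size at least $n$
\end{algorithmic}
\end{algorithm}

\DOOP takes $n_0=1$ and $H=\lfloor T/(K\hlog T)\rfloor$, where $\hlog T=\sum_{j=1}^T1/j$, and it returns $\theta_T=\theta^{(1)}$. For both algorithms, we assume that $T$ is large enough that $H\ge1$.

\begin{definition}[near-optimality dimension]
Let $\cN_h(r)$ count the cells of depth $h$ on which $\inf\Delta\le r$. The near-optimality dimension is the least $d\ge0$ such that $\cN_h(6\nu\rho^h)\le\rho^{-dh}$ for all $h\ge0$.
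\end{definition}

A least value exists because the constraints are closed in $d$ and $D/\alpha$ satisfies them. The function $\phi(s)=s\rho^{-ds}$ increases continuously from $0$ to $\infty$ on $s\ge0$, and
\begin{equation}\label{eq:dim}
h\,\cN_h(r)\le\phi(h)\qquad\text{whenever } r\le6\nu\rho^h .
\end{equation}
Define $\bar h$ by $\phi(\bar h)=H$. The next lemma drives both theorems, and it holds for arbitrary scores.

\begin{lemma}[rival lemma]\label{lem:rivals}
Let $n\le n_0$ be a power of two, and let $k\ge1$ be the largest depth at which $\cP_k^\star$ is visited with size at least $n$. Call a visited cell, of any depth, a \emph{rival} if its size is at least $n$ and its score is at most that of $\cP_k^\star$. Then $\theta^{(n)}$ represents a rival, and more than $H/(kn)$ rivals have depth $k$.
\end{lemma}

Let $W$ be the Lambert function, so that $W(x)e^{W(x)}=x$ for $x\ge0$. The following is the full-feedback theorem of \citet{park}.

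\begin{theorem}\label{thm:full}
\DOOP makes at most $T$ deployments, and $\Delta(\theta_T)\le2\nu\rho^{\bar h}$. Here, with $x=H\alpha d\log2$,
\begin{equation}\label{eq:barh}
\rho^{\bar h}=\begin{cases}2^{-\alpha H}&\text{if } d=0,\\ e^{-W(x)/d}&\text{if } d>0,\end{cases}
\qquad\text{and}\qquad
\rho^{\bar h}\le\Big(\frac{x}{\log x}\Big)^{-1/d}\quad\text{if } x\ge e.
\end{equation}
\end{theorem}

The lemma and the theorem are proved in Appendix~\ref{app:doop}.

\section{Data-Driven Setting}

\SOOP runs Algorithm~\ref{alg} with
$$n_0=H=\left\lfloor\frac{T}{2K(\log_2T+1)^2}\right\rfloor .$$
It then cross-validates: it draws a fresh batch of size $H$ at each candidate, and it returns as $\theta_T$ the candidate whose fresh score is lowest.

\begin{definition}[Rademacher complexity]
With $z_j\sim\cD(\theta)$ and uniform signs $\epsilon_j$, all independent, let
$$\Rad=\sup_{\theta\in\Theta}\,\sup_{m\ge1}\,\sqrt m\;\bbE\sup_{\theta'\in\Theta}\Big|\frac1m\sum_{j=1}^m\epsilon_jf(\theta',z_j)\Big| .$$
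\end{definition}

We assume $\Rad<\infty$, as the bounds are otherwise vacuous. Fix $\delta\in(0,1)$ and put
$$c=\frac{\Rad}{\sqrt{m_0}},\qquad \sigma=\sqrt{\frac{\log(T/\delta)}{2m_0}},\qquad
B=2\sqrt2\,c+4\sigma=\frac{2\sqrt2\big(\Rad+\sqrt{\log(T/\delta)}\big)}{\sqrt{m_0}} .$$

\begin{definition}[clean event]
The clean event is that both of the following hold.
\begin{enumerate}
\item[(i)] Every batch, of size $n$ at a decision $\theta$, has score within $\sigma/\sqrt n$ of $\PR(\theta)$.
\item[(ii)] Whenever $h\ge1$ and $\cP_h^\star$ is visited with size $n$, its score is at most
$$\PR(\thetaPO)+2\nu\rho^h+(2c+\sqrt5\,\sigma)/\sqrt n .$$
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:clean}
\SOOP makes at most $T$ deployments, and the clean event has probability at least $1-\delta$.
\end{lemma}

Let $\tilde h\ge0$ be the unique solution of
\begin{equation}\label{eq:tildeh}
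B^2\phi(\tilde h)=H\nu^2\rho^{2\tilde h}.
\end{equation}
The \emph{low-noise regime} is $B<\nu\rho^{\tilde h}$, and the \emph{high-noise regime} is $B\ge\nu\rho^{\tilde h}$. By~\eqref{eq:tildeh}, these conditions say exactly that $\bar h<\tilde h$ and that $\tilde h\le\bar h$, respectively.

\begin{theorem}\label{thm:data}
With probability at least $1-\delta$, the output of \SOOP satisfies
\begin{equation}\label{eq:main}
\Delta(\theta_T)\le(2+\sqrt2)\,\nu\rho^{\min\{\bar h,\tilde h\}}+\eta,
\qquad \eta=\frac{\sqrt2B}{\sqrt H}=\frac{4\Rad+4\sqrt{\log(T/\delta)}}{\sqrt{Hm_0}} .
\end{equation}
In particular, in the low-noise regime,
\begin{equation}\label{eq:low}
\Delta(\theta_T)\le(2+\sqrt2)\,\nu\rho^{\bar h}+\eta\le(2+2\sqrt2)\,\nu\rho^{\bar h},
\end{equation}
and in the high-noise regime,
\begin{equation}\label{eq:high}
\Delta(\theta_T)\le(2+\sqrt2)\,\nu\rho^{\tilde h}+\eta .
\end{equation}
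Here $\rho^{\bar h}$ obeys~\eqref{eq:barh}, and with $y=H\nu^2\alpha(d+2)(\log2)/B^2$,
\begin{equation}\label{eq:tildeform}
\tilde h=\frac{W(y)}{\alpha(d+2)\log2},\qquad\text{and}\qquad
\rho^{\tilde h}\le\Big(\frac{y}{\log y}\Big)^{-1/(d+2)}\quad\text{if } y\ge e .
\end{equation}
\end{theorem}

The bounds in the data-driven theorem of \citet{park} are~\eqref{eq:low} and~\eqref{eq:high}, with~\eqref{eq:barh} and~\eqref{eq:tildeform} substituted and with the three constants enlarged to $2+2\sqrt2$, $2+3\sqrt2$, and $6$. Their high-noise proof uses the batch size $B^2/(\nu\rho^{\tilde h})^2$, rounded down to a power of two. This exceeds $H$ when $\nu^2\le B^2/(2H)$, and then no cell has that size. Our proof, in Appendix~\ref{app:soop}, covers every $\nu\ge0$.

\section{An Example on the Noise Threshold}\label{sec:example}

This section is not used in the proofs. \citet{park} print the high-noise condition as $B\ge L_z\varepsilon\rho^{\tilde h}$, and their proof treats it as equivalent to $B\ge\nu\rho^{\tilde h}$. Theorem~\ref{thm:data} gives all their bounds as printed, except when $L_z\varepsilon\rho^{\tilde h}\le B<\nu\rho^{\tilde h}$. There it gives~\eqref{eq:low}, and the printed high-noise bound $6\nu\rho^{\tilde h}+\eta$ can fail, as we now show.

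Let $j=H+2$, $a=2^{-j}$, and $\Theta=\{0,a\}$, partitioned by half-open dyadic intervals. Let $\cD(\theta)$ be the point mass at $\theta$, and let $f(\theta,z)=z+(a-\theta)/2$ for $z\in\{0,a\}$. Then $D=\alpha=L_z=\varepsilon=1$, $\nu=2$, $\thetaPO=0$, and $\Delta(a)=a/2$. The two points are first separated at depth $j$, where both cells are near-optimal, so $d=1/j$. \SOOP never reaches that depth, and $a$ minimizes every decoupled risk. Started at $a$, it therefore returns $a$.

By~\eqref{eq:tildeh}, $\tilde h\,2^{(d+2)\tilde h}=4H/B^2$, and the right side is proportional to $m_0$. For $m_0=1$ we have $B\ge2$, so $\tilde h\le H$. Doubling $m_0$ raises $\tilde h$ by at most $1/2$, and $\tilde h\to\infty$ as $m_0\to\infty$. We may thus choose $m_0$ with $j+5\le\tilde h\le j+6$. Then
$$(B2^{\tilde h})^2=\frac{4H}{\tilde h\,2^{\tilde h/j}}\longrightarrow2\qquad\text{as } T\to\infty .$$
For large $T$ this gives $2^{-\tilde h}\le B<2\cdot2^{-\tilde h}$. The printed high-noise condition holds, and yet
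$$6\nu\rho^{\tilde h}+\eta<16\cdot2^{-\tilde h}\le a/2=\Delta(\theta_T).$$

\appendix

\section{Regret Analysis of \DOOP}\label{app:doop}

\subsection{Counting and Approximation under the Hierarchical Partitioning}

Both arguments in this subsection apply to either algorithm.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rivals}}]
The depth $k$ exists because $\cP_1^\star$ has size $n_0$. The cell $\cP_k^\star$ is a rival, and hence so is the lowest-scoring cell that defines $\theta^{(n)}$. If $kn>H$, then $\cP_k^\star$ alone gives the count. Otherwise round $(k,n)$ takes place. By the maximality of $k$, the cell $\cP_k^\star$ is not opened with size $n$ or more, so it is eligible in this round and is passed over. The $\lfloor H/(kn)\rfloor$ cells taken instead are rivals. Together with $\cP_k^\star$, they number more than $H/(kn)$.
\end{proof}

\begin{lemma}\label{lem:rep}
If $h\ge1$ and $\theta,\theta'\in\cP_{h-1}^\star$, then
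$\Delta(\theta)\le2\nu\rho^h+\DPR(\theta',\theta)-\DPR(\theta',\thetaPO)$.
\end{lemma}
\begin{proof}
Both $\theta$ and $\thetaPO$ are within $2\sqrt D\,2^{-h}$ of $\theta'$. By~\eqref{eq:lip}, $\PR$ and $\DPR(\theta',\cdot)$ differ by at most $\nu\rho^h$ at each of them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}

Apply Lemma~\ref{lem:rivals} with $n=1$. The representative of $\cP_k^\star$ minimizes its parent's decoupled risk over a set containing $\thetaPO$, so it has $\Delta\le2\nu\rho^k$ by Lemma~\ref{lem:rep}. Scores are exact, so the same bound holds for the representative of every rival, including $\theta_T$. Counting the rivals of depth $k$ and using~\eqref{eq:dim},
$$\phi(\bar h)=H<k\,\cN_k(2\nu\rho^k)\le\phi(k).$$
Hence $k>\bar h$ and $\Delta(\theta_T)\le2\nu\rho^{\bar h}$.

\emph{Closed forms.} If $d=0$, then $\bar h=H$. If $d>0$, then $w=\bar h\alpha d\log2$ satisfies $we^w=x$, so $w=W(x)$ and $\rho^{\bar h}=e^{-w/d}$. If $x\ge e$, then $w\ge1$, so $w=\log x-\log w\le\log x$ and $e^{-w}=w/x\le(\log x)/x$, a bound found in \citet{hoorfar}. This proves~\eqref{eq:barh}.

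\emph{Budget.} The inequality $T\ge2H\hlog T$ forces $T\ge4$, hence $\hlog T\ge2$ and $T\ge4H$. Therefore $\hlog T-\hlog H\ge\frac12+\frac13+\frac14>1$. The openings use at most $K(1+H\hlog H)<KH\hlog T\le T$ deployments, which leaves one for the root.\qed

\section{Regret Analysis of \SOOP}\label{app:soop}

\subsection{Total Number of Deployments}

Let $L=1+\log_2H$. There are at most $L$ powers of two up to $H$, and $\hlog H\le L$. Round $(h,n)$ uses at most $KH/h$ deployments. The root, its children, the rounds, and cross-validation thus use at most $M=H(1+K+KL^2+L)$ deployments. Since $T\ge4H$,
\begin{equation}\label{eq:budget}
M+H\le KH(L+2)^2\le KH(\log_2T+1)^2\le T/2 .
\end{equation}

\subsection{Concentration Bounds for the Scores}

We use two standard facts. The first is the bounded differences inequality in exponential form (\citealp{mcdiarmid}; see \citealp[proof of Theorem~6.2]{blm}). If $F$ is a function of independent variables and changing the $j$th changes $F$ by at most $a_j$, then $\bbE e^{\lambda(F-\bbE F)}\le\exp(\lambda^2\sum_ja_j^2/8)$ for all real $\lambda$. The second is symmetrization \citep[Lemma~2.3.1]{vw}. For i.i.d.\ $z_1,\dots,z_m$, independent uniform signs $\epsilon_j$, and a class of bounded functions $g$,
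$$\bbE\sup_g\Big|\frac1m\sum_jg(z_j)-\bbE g(z_1)\Big|\le2\,\bbE\sup_g\Big|\frac1m\sum_j\epsilon_jg(z_j)\Big| .$$

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:clean}}]
The budget claim follows from~\eqref{eq:budget}. For a batch of size $n$ at $\theta$, put
$$\xi(\cdot)=\sqrt n\,\big(\DPRhat(\theta,\cdot)-\DPR(\theta,\cdot)\big),\qquad Y=\xi(\theta),\qquad X=\xi(\thetaPO)-\inf_\Theta\xi\ \ge0 .$$
Condition on everything that precedes the batch. This fixes $\theta$, $n$, and the cell, and it leaves the $nm_0$ samples i.i.d. Then $Y$ has mean $0$, and $X$ has mean at most $2c$ by symmetrization. Changing one sample moves $Y$ by at most $1/(m_0\sqrt n)$ and $X$ by at most twice that. Hence, for $\lambda\ge0$,
\begin{equation}\label{eq:mgf}
\bbE\big[e^{\pm\lambda Y}\mid\text{past}\big]\le e^{\lambda^2/(8m_0)},\qquad
\bbE\big[e^{\lambda(X-2c)}\mid\text{past}\big]\le e^{4\lambda^2/(8m_0)} .
\end{equation}
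For a batch that is never drawn we set $X=Y=0$, which preserves~\eqref{eq:mgf}. By Markov's inequality, a variable $Z$ with $\bbE e^{\lambda Z}\le e^{v\lambda^2/(8m_0)}$ for all $\lambda\ge0$ exceeds $\sqrt v\,\sigma$ with probability at most $e^{-2m_0\sigma^2}=\delta/T$. Number the batches in the order drawn. There are at most $M$, so (i) fails with probability at most $2M\delta/T$.

For (ii), fix $1\le h\le H+1$. Take $X$ from the batch of $\cP_{h-1}^\star$ and $Y$ from the later batch of $\cP_h^\star$. Applying~\eqref{eq:mgf} first to $Y$ and then to $X$ shows that $Z=X+Y-2c$ qualifies with $v=5$. So $X+Y\le2c+\sqrt5\,\sigma$ except with probability $\delta/T$.

Suppose $\cP_h^\star$ is visited, with representative $\theta$ and size $n$. Its parent has some representative $\theta'$ and size $n'\ge n$. The choice of $\theta$ gives $\DPRhat(\theta',\theta)\le\DPRhat(\theta',\thetaPO)$, so
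$$\DPR(\theta',\theta)-\DPR(\theta',\thetaPO)\le X/\sqrt{n'}\le X/\sqrt n .$$
By Lemma~\ref{lem:rep}, the score $\PR(\theta)+Y/\sqrt n$ is at most $\PR(\thetaPO)+2\nu\rho^h+(X+Y)/\sqrt n$, as (ii) requires. The total failure probability is at most $(2M+H+1)\delta/T$, which is at most $\delta$ by~\eqref{eq:budget}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:data}}

Assume the clean event, and let $t=\min\{\bar h,\tilde h\}$. By (i), cross-validation ensures that
\begin{equation}\label{eq:cv}
\Delta(\theta_T)\le\Delta(\theta^{(n)})+2\sigma/\sqrt H\qquad\text{for every candidate }\theta^{(n)}.
\end{equation}

Suppose $t\ge1$. Then $1\le\phi(t)\le\phi(\bar h)=H$. Let $n$ be the largest power of two with $n\phi(t)\le H$, so that $1\le n\le H$. Since $2n\phi(t)>H$ and $t\le\tilde h$, equation~\eqref{eq:tildeh} gives
$$B^2/n\le2B^2\phi(t)/H\le2\nu^2\rho^{2t}.$$
Apply Lemma~\ref{lem:rivals} with this $n$. By (i) for the rival and (ii) for $\cP_k^\star$, the representative of every rival satisfies
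$$\Delta\le2\nu\rho^k+\frac{2c+(\sqrt5+1)\sigma}{\sqrt n}\le2\nu\rho^k+\frac B{\sqrt n}\le2\nu\rho^k+\sqrt2\,\nu\rho^t=:r .$$
If $k\le t$, then $r\le6\nu\rho^k$, and the count of rivals together with~\eqref{eq:dim} gives the contradiction
$$H<nk\,\cN_k(r)\le n\phi(k)\le n\phi(t)\le H .$$
So $k>t$. As $\theta^{(n)}$ represents a rival, $\Delta(\theta^{(n)})\le r\le(2+\sqrt2)\nu\rho^t$. Now~\eqref{eq:main} follows from~\eqref{eq:cv}, because $2\sigma\le\sqrt2B$.

If $t<1$, then depth one is already enough. Take the power of two $n\in(H/2,H]$. The cell $\cP_1^\star$ has size $H$, so the cell defining $\theta^{(n)}$ scores no higher than it. By (i), (ii), and~\eqref{eq:cv},
$$\Delta(\theta_T)\le2\nu\rho+\frac{2c+(\sqrt5+\sqrt2+2)\sigma}{\sqrt H}\le2\nu\rho^t+\frac{4c+4\sqrt2\,\sigma}{\sqrt H}=2\nu\rho^t+\eta .$$
Here we used $\sqrt5+2\le3\sqrt2$, which after squaring reads $4\sqrt5\le9$. This completes the proof of~\eqref{eq:main}.

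The remaining claims are substitutions. Under high noise $t=\tilde h$, which gives~\eqref{eq:high}. Under low noise $t=\bar h$ and $\eta\le\sqrt2B\le\sqrt2\,\nu\rho^{\tilde h}\le\sqrt2\,\nu\rho^{\bar h}$, which gives~\eqref{eq:low}. Finally, \eqref{eq:tildeh} reads $\tilde h\rho^{-(d+2)\tilde h}=H\nu^2/B^2$. So~\eqref{eq:tildeform} is the computation of~\eqref{eq:barh} with $d+2$ in place of $d$ and $H\nu^2/B^2$ in place of $H$.\qed

\end{document}
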